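# Approximability of Highway Pricing with Entry and Exit Choice

Claude

*Autonomous unpublished manuscript*

We study revenue-maximizing tolls on a one-way highway with $m$ nodes, whose users select their entry and exit points. A commodity is called *anchored* if all its profitable trips share a node. For additive tolls and anchored commodities, we give a polynomial-time approximation scheme, and a polynomial-size linear program that approximates the convex hull of attainable payments to any fixed accuracy. For tolls subject to Triangle and Monotonicity inequalities and anchored commodities, we give an 11-approximation. Under the Exponential Time Hypothesis, this second problem has no polynomial-time approximation scheme, even with one profitable trip per commodity. Without anchoring, two profitable trips per commodity make both problems NP-hard to approximate within any constant factor.

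**Keywords:** network pricing; highway problem; approximation schemes; extended formulations; hardness of approximation

## 1. INTRODUCTION

In the Network Pricing Problem (NPP) of Labbé et al. [23], an authority sets tolls on some arcs of a network, and each commodity responds with a cheapest path. Heilporn et al. [20] studied the case where the toll arcs form a highway, so that a user only decides whether to take it, where to enter and where to leave. They considered three toll structures: additive tolls (Basic NPP), entry–exit tolls satisfying Triangle and Monotonicity inequalities (Constrained Complete Toll NPP, their main variant), and arbitrary entry–exit tolls (General Complete Toll NPP). They showed that all three are strongly NP-hard, and described the single commodity convex hull of the last one. Two-commodity facets followed in [21]. These results leave open how close to the optimum an efficient algorithm or a compact formulation can come when there are many commodities.

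Two special cases of the Basic NPP are well understood. If each commodity has one possible trip, it is the highway problem of Guruswami et al. [19], which is strongly NP-hard (Elbassioni et al. [16]) and has a polynomial-time approximation scheme (PTAS) by Grandoni and Rothvoss [18]. If all trips start at the same node, it is the problem of pricing totally ordered items, for which Chawla et al. [11] gave a PTAS. When commodities have different entries and a choice of trips, the guarantees known to us are logarithmic (Balcan et al. [4], Briest et al. [8]). This includes the algorithm of Elbassioni et al. [15], for a model in which the seller assigns the trips.

Less is known about the Constrained variant. With one trip per commodity, it is the multi-envy-free highway problem of Fiat and Wingarten [17], with unlimited supply. They proved it NP-hard and noted a logarithmic approximation. We know of no constant-factor algorithm for it, and of no result excluding a PTAS.

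This article locates the boundary between approximation schemes, constant factors and unbounded factors for both variants. Call a commodity *anchored* if its profitable trips have a node in common. This holds, for instance, when its usable entries all precede its usable exits. We prove the following for a one-way highway.

1. With anchored commodities, the Basic NPP has a PTAS (Theorem 3). This contains both special cases above. It also yields a compact, nearly exact extended formulation for any number of commodities (Corollary 1).
2. With anchored commodities, the Constrained variant has an 11-approximation (Theorem 4).
3. Under the Exponential Time Hypothesis (ETH), the Constrained variant has no PTAS, even with one profitable trip per commodity (Theorem 2).
4. Anchoring cannot be dropped. With two profitable trips per commodity, neither variant has a constant-factor approximation unless P = NP (Theorem 1).

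Section 2 defines the problems. The two hardness results are proved in Section 3. Sections 4 and 5 give the algorithms for the Basic and Constrained variants, respectively.

## 2. HIGHWAY PRICING WITH ENTRY AND EXIT CHOICE

The highway has nodes $1,\dots,m$ and is travelled in increasing order. A *trip* is a pair $a=(i,j)$ with $i<j$, identified with the corresponding subpath. A *segment* is a trip $(i,i+1)$.

Commodity $k\in\mathcal K$ has demand $\eta^k$, a toll free path of cost $c^k_{od}$, and a fixed cost $c^k_a$ for travelling by way of trip $a$. As in [20], reentry is not allowed. Costs are integers and demands are positive integers. The *value* of $a$ is $v^k_a=c^k_{od}-c^k_a$, and $a$ is *profitable* if $v^k_a>0$. Other trips never produce revenue and are ignored, as are commodities without a profitable trip. We write $v_{\max}$ for the largest value and $H=\sum_k\eta^k$.

The *options* of $k$ are its profitable trips and the toll free path, whose value and toll are zero. Given tolls $t\ge0$, the commodity selects an option of maximum utility $v^k_a-t_a$. As usual, ties go to the highest toll. Let $p^k(t)$ be the toll it pays. The problem is

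$$\mathrm{OPT}=\sup_t\ \sum_{k\in\mathcal K}\eta^kp^k(t).$$

In the **Basic NPP**, $t_{ij}=T_j-T_i$ for a nondecreasing *potential* $T$. In the **Constrained Complete Toll NPP**, the tolls satisfy

$$t_{il}\le t_{ij}+t_{jl}\quad(i<j<l),\qquad t_b\le t_a\quad(b\subseteq a). \tag{1}$$

Additive tolls satisfy (1). We put $t_{ii}=0$. In the **General Complete Toll NPP**, there is no restriction.

Commodity $k$ is **anchored** if there is a node $z^k$, its *anchor*, such that $i\le z^k\le j$ for all its profitable trips $(i,j)$. Equivalently, no two of its profitable trips are node-disjoint.

Our algorithms accept arbitrary costs $c^k_a$. Our hard instances come from actual networks, with zero fixed costs on the highway. A commodity with a single trip of value $w$ is realized by one access arc and one exit arc of cost zero, with $c_{od}=w$. For two trips $(i_1,j_1)$ and $(i_2,j_2)$ of value $w$ with $j_1<i_2$, we give the arcs $(o,i_1)$ and $(j_2,d)$ cost $2w$, give $(o,i_2)$ and $(j_1,d)$ cost zero, and set $c_{od}=3w$. The only other trip, $(i_1,j_2)$, is then unprofitable.

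The resulting classification is shown below, with new results in bold. Negative entries are conditional on the assumptions in the corresponding statements.

| | One trip | Anchored | Two trips |
|---|---|---|---|
| Basic | PTAS [18] | **PTAS** | **no constant factor** |
| Constrained | **factor 11, no PTAS** | **factor 11, no PTAS** | **no constant factor** |
| General | polynomial | no constant factor [9] | factor 4 |

The last row follows from known arguments. With one trip per commodity, each trip is priced separately. With two, one prices each trip separately and closes it with probability $1/2$, as in Balcan and Blum [3]. Trips with a common entry can encode unit-demand pricing, which has no constant-factor approximation unless NP has quasi-polynomial algorithms (Chalermsook et al. [9]).

## 3. COMPLEXITY ANALYSIS

### 3.1. Two Trips per Commodity

We start from Label Cover. An instance is a biregular bipartite graph $(U_0,V,E)$ with alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for every edge. An edge is satisfied if $\pi_e$ sends the label of its left end to the label of its right end.

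By Arora et al. [2] and Raz [26], for every $\gamma\in(0,1/2)$, a 3-SAT formula of size $n$ can be transformed in time $n^{O(\log(1/\gamma))}$ into such an instance, with alphabets of size $\mathrm{poly}(1/\gamma)$. If the formula is satisfiable, all edges can be satisfied. Otherwise, at most a fraction $\gamma$ can.

The next statement follows from this by standard hashing and sampling. All expectations are over uniform distributions unless stated otherwise.

**Proposition 1.** *Let $L\ge2$ be a power of two. From a 3-SAT formula of size $n$, one can construct, in time $n^{O(\log^2L)}2^{\mathrm{poly}(L)}$, sets $U,Y,\Omega$ of size $n^{O(\log^2L)}$, an integer $Q\le2^{\mathrm{poly}(L)}$, and a map $y:U\times[Q]\times\Omega\to Y$ with the following properties. For $f:Y\to[0,1]$, let $\bar f$ be its mean and $f[u,\alpha]=\mathbb E_\omega f(y(u,\alpha,\omega))$.*

*(i) If the formula is satisfiable, there are a set $Y^*\subseteq Y$ of size $|Y|/L$ and labels $\alpha(u)$ such that $y(u,\alpha(u),\omega)\in Y^*$ for all $u,\omega$.*

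*(ii) Otherwise, $\mathbb E_u(\max_\alpha f[u,\alpha]-\bar f)^+\le1/L$ for every $f$.*

*(iii) For every $f$, $\mathbb E_uf[u,\alpha]$ does not depend on $\alpha$.*

**Proof.** Let $\delta=1/(4L)$ and $\gamma=\delta^3/L$. Let $\mathbb F$ be the field with $L$ elements. Embed $\Sigma'$ in a space $\mathbb F^s$ of size at most $L|\Sigma'|$, and put $Y=V\times\mathbb F^s\times\mathbb F$. For $u\in U_0$ and $\alpha\in\Sigma$, let $\omega$ select an edge $e=uv$ at $u$ and a vector $h\in\mathbb F^s$, and set

$$y(u,\alpha,\omega)=(v,h,\langle h,\pi_e(\alpha)\rangle).$$

A satisfying labeling with right labels $\beta_v$ gives (i), with $Y^*=\{(v,h,\langle h,\beta_v\rangle)\}$.

Suppose that the formula is unsatisfiable. Let $\rho_v$ be the mean of $f(v,\cdot,\cdot)$, and let $f_v(\beta)=\mathbb E_hf(v,h,\langle h,\beta\rangle)$. The functions $(h,c)\mapsto L\,\mathbf 1[\langle h,\beta\rangle=c]-1$ are pairwise orthogonal, with squared norm $L-1$. Their inner products with $f(v,\cdot,\cdot)$ are $f_v(\beta)-\rho_v$. By Bessel's inequality, the list $\Lambda_v=\{\beta\in\Sigma':f_v(\beta)>\rho_v+\delta\}$ has at most $L/\delta^2$ elements.

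Label each $v$ at random from its list. This shows that, for any left labels, at most a fraction $\gamma L/\delta^2=\delta$ of the edges project into the lists. Hence $F(u)=\max_\alpha f[u,\alpha]$ has mean at most $\bar f+2\delta$.

Next, replace each $u$ by $|\Sigma|$ copies, one for each cyclic renaming of its labels. This preserves (i) and the mean of $F$, and gives (iii).

Finally, identify the current left set with a cyclic group $G$, and let $2^r=\delta^{-2}$. Put $U=G^{r+1}$. An element $(x_0,\dots,x_r)$ determines the $2^r$ points $x_0+\sum_{i\in S}x_i$, $S\subseteq[r]$, which are uniform and pairwise independent. A new label assigns an old label to each $S$. A new $\omega$ selects $S$ and an old $\omega$. Properties (i) and (iii) persist. The new $F$ is the average of the old one over the $2^r$ points, so it has the same mean and variance at most $\delta^2$. Thus $\mathbb E(F-\bar f)^+\le3\delta\le1/L$. ■

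We now nest this structure $L$ times. Values grow geometrically and demands are inversely proportional to them, a device common in hardness proofs for pricing (see, e.g., [9]).

**Theorem 1.** *Consider the Basic NPP or the Constrained Complete Toll NPP with at most two profitable trips per commodity.*

*(a) Approximation within any constant factor is NP-hard, even with polynomially bounded costs and demands.*

*(b) For fixed $\varepsilon>0$, there is no polynomial-time $(\log m)^{1-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

**Proof.** Apply Proposition 1, and let $d=|U||Y|$.

*The highway.* A block of level 0 is a single segment, called a *leaf*. A block $B$ of level $\ell\ge1$ consists of the following three pieces for each $s\in U\times Y$ in turn: a *booth* segment, a block of level $\ell-1$ (the *child* $s$), and a spacer segment. Let $I(B,s)$ be the trip formed by the booth and the child $s$. The highway is a block of level $L$, so it has $d^L$ leaves and $m\le(3d)^L+1$. Put

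$$\Gamma=2^Qm,\qquad w_{\ell,\alpha}=2^\alpha\Gamma^\ell,\qquad\theta_\ell=2^Q\Gamma^\ell .$$

Then $m\theta_{\ell-1}=\Gamma^\ell$. Listed in increasing order, the numbers $w_{\ell,\alpha}$ grow by a factor of at least 2 at each step.

*The commodities.* Fix $\ell\in[L]$ and $\alpha\in[Q]$. Consider all tuples $(B,s,\omega,u',J)$ in which $B$ is a block of level $\ell$, $s=(u,y_0)\in U\times Y$, $\omega\in\Omega$, $u'\in U$, and $J$ is a leaf in the child $(u',y(u,\alpha,\omega))$ of $B$.

Unless $J$ lies in the child $s$, create a commodity with the two trips $I(B,s)$ and $J$. Both have value $w_{\ell,\alpha}$, and the demand is $\theta_L/w_{\ell,\alpha}$. The spacers make the two trips node-disjoint.

The number of tuples is $d^L|\Omega||U|$ for every $(\ell,\alpha)$. After division by $\theta_Ld^L|\Omega||U|$, the revenue is therefore

$$R=\sum_{\ell,\alpha}\mathbb E\big[\text{payment}/w_{\ell,\alpha}\big],$$

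where a tuple without a commodity pays zero.

*Satisfiable formulas.* We construct additive tolls with $R\ge L/4$. Declare the whole highway *open*. In an open block of level $\ell$, the child $(u,y_0)$ is open if $y_0\notin Y^*$. If $y_0\in Y^*$, every leaf of that child receives toll $\theta_\ell$.

Working upward, set the booth toll of every open child $s=(u,y_0)$ so that $I(B,s)$ costs $w_{\ell,\alpha(u)}$. This is possible because each segment inside that child has toll at most $\theta_{\ell-1}$, and $m\theta_{\ell-1}\le w_{\ell,\alpha(u)}$. All other segments are free.

If $B$ and its child $s$ are open and $\alpha=\alpha(u)$, then $J$ lies in a child that is not open. It thus has toll $\theta_\ell\ge w_{\ell,\alpha}$, and the commodity pays $w_{\ell,\alpha}$. Each level contributes at least $(1-1/L)^L\ge1/4$.

*Unsatisfiable formulas.* Let $t$ satisfy (1). We show that $R\le9+2\ln(L+1)$.

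First consider the payments made for leaves. Let

$$\kappa_\ell(J)=\sum_{\alpha:\,t_J\le w_{\ell,\alpha}}t_J/w_{\ell,\alpha}.$$

Geometric growth gives $\sum_\ell\kappa_\ell(J)\le2$. By (iii), the distribution of $J$ at level $\ell$ does not depend on $\alpha$, so that level contributes at most $\mathbb E\,\kappa_\ell(J)$. In each block, apply (ii) to the function whose value at $y$ is the mean of $\kappa_\ell/2$ over the leaves of the children $(\cdot,y)$. It follows that $\mathbb E\,\kappa_\ell(J)$ exceeds the mean of $\kappa_\ell$ over all leaves by at most $2/L$. These payments therefore total at most 4.

Now consider the payments made for trips $I(B,s)$. Define the *rank* $r(J)$ of a leaf as the number of $\ell\in[L]$ with $t_J>\theta_{\ell-1}$. For a block $B$ of level $\ell$, call a child *clean* if it has no leaf of rank greater than $\ell$. Let $c_B$ be the fraction of clean children, and $\rho_B$ the fraction of leaves of $B$ with rank at least $\ell$. Let $f_B(y)$ be the latter fraction within the children $(\cdot,y)$, so that $\bar f_B=\rho_B$.

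Fix $B$ and $s=(u,y_0)$, and let $\tau$ be the toll of $I(B,s)$. A commodity takes this trip only if $\tau\le w_{\ell,\alpha}$ and $\tau\le t_J$. Summing over $\alpha$, we distinguish three cases.

- If $\tau\le\theta_{\ell-1}$, the contribution is at most $1/m\le1/L$.
- If $\tau>\theta_\ell$, it is zero.
- Otherwise, the child $s$ is clean by monotonicity, and $J$ must have rank at least $\ell$. The contribution is at most $2\max_\alpha f_B[u,\alpha]$.

By (ii), the average over $s$ is at most $3/L+2c_B\rho_B$. Let $B_\ell(J)$ be the block of level $\ell$ containing $J$. Summing over levels, these payments total at most

$$3+2\,\mathbb E_J\sum_{1\le\ell\le r(J)}c_{B_\ell(J)}, \tag{2}$$

where $J$ is a uniform leaf.

Let $\mu_r$ be the fraction of leaves of rank $r$, and suppose that $\mu_r>0$. Descend from the top block, each time choosing uniformly among the children that contain a leaf of rank $r$. At levels $\ell<r$, no clean child is eligible. A given leaf $J$ of rank $r$ is thus reached with probability at least

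$$d^{-L}\prod_{\ell<r}(1-c_{B_\ell(J)})^{-1}\ \ge\ d^{-L}\exp\Big(\sum_{\ell<r}c_{B_\ell(J)}\Big).$$

The probabilities of reaching these leaves sum to one. By Jensen's inequality, the mean of $\sum_{\ell<r}c_{B_\ell(J)}$ over the leaves of rank $r$ is at most $\ln(1/\mu_r)$. The expectation in (2) is therefore at most $1+\sum_r\mu_r\ln(1/\mu_r)\le1+\ln(L+1)$. This proves the bound on $R$.

*Parameters.* The gap is $\Omega(L/\log L)$ for both variants. For constant $L$, the instance and all its numbers are polynomially bounded, which gives (a). For (b), take $L=\Theta((\log n)^C)$. The reduction then runs in time $2^{\mathrm{polylog}\,n}$, and $\log m=O(L\log^2L\log n)$. If $C>1/\varepsilon$, the gap exceeds $(\log m)^{1-\varepsilon}$ for large $n$. ■

### 3.2. One Trip per Commodity under Triangle and Monotonicity Inequalities

We use ETH in the form that 3-SAT formulas of size $n$ cannot be decided in time $2^{o(n)}$ [22]. We also need two published results.

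First, Dinur's PCP theorem [13] and the linear-size reductions of Papadimitriou and Yannakakis [25] transform such a formula into a Max-Cut instance of bounded degree with $n\,\mathrm{polylog}\,n$ edges. The gap between the optima in the two cases is a constant fraction of the number of edges.

Second, Bourgain and Yehudayoff [7] constructed monotone expanders. There are constants $\kappa>0$ and $d$ such that, for every large $g$, there are $d$ strictly increasing partial maps $\psi:[g]\to[g]$ with the following property: the images of any set $S$ with $|S|\le g/2$ together contain at least $(1+\kappa)|S|$ points. Consequently, a Boolean function $F$ on $[g]$ that differs from its majority value at $s$ points violates at least $\kappa s$ of the equalities $F(i)=F(\psi(i))$. Such maps can be found by enumeration in time $2^{O(g)}$, since each is determined by its domain and range.

A *layered digraph* of width $w$ and length $\nu$ has nodes $(X,u)\in[w]\times[\nu]$. Its *pattern* is a digraph on $[w]$ whose arcs $X\to Y$ satisfy $X<Y$, and in which any two layers are joined by at most one directed path with one or two arcs. Each pattern arc carries a strictly increasing partial map $\phi$, and gives rise to the arcs $(X,u)\to(Y,\phi(u))$.

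A *dicut* is a set of arcs in which no head is also a tail. Equivalently, one assigns 0 or 1 to the nodes, and may take the arcs going from a 1 to a 0.

The next proof uses the expander replacement of [25], with lexicographic orders as in Dvir and Wigderson [14]. For ETH-based inapproximability on a related class of structured graphs, see Bonnet et al. [6].

**Proposition 2.** *Under ETH, there are constants $w$ and $\gamma>0$ such that no polynomial-time algorithm estimates the maximum size of a dicut in layered digraphs of width $w$ within an additive error $\gamma\nu$.*

**Proof.** Replace each edge $e=uv$ of the Max-Cut instance by the equations $x_u+y_e=0$ and $x_v+y_e=1$ modulo 2. We obtain $M=n\,\mathrm{polylog}\,n$ equations, with every variable in at most a constant number $\Delta$ of them. The maximum number $M^*$ of simultaneously satisfiable equations has a gap $\Omega(M)$.

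*Grouping.* Let $b=\lceil\sqrt M\rceil$ and $g=(\Delta^2+2)b$. We divide the $x$-variables into $g$ groups of size at most $b$, and likewise the $y$-variables, so that each pair of groups is linked by at most one equation.

This can be done greedily. At most $b$ groups on either side are ever full. Place each $x$-variable in a group containing no variable that shares a $y$-neighbor with it, which excludes at most $\Delta^2$ further groups. Then place each $y$-variable in a group not yet linked to the groups of its neighbors, which excludes at most $\Delta^2b$ groups besides the full ones. Denote the variables of group $i$ by $x_{i,\alpha}$ and those of group $j$ by $y_{j,\beta}$, with $\alpha,\beta\in[b]$.

*An ordered constraint system.* Order $\mathcal I=[g]\times[g]\times\{0,1\}^b$ lexicographically, and let $\nu=|\mathcal I|=\Theta(M2^b)$. Introduce Boolean variables $A(u)$ and $B(u)$ for $u\in\mathcal I$. For each expander map $\psi$, include $\lceil2/\kappa\rceil$ copies of the constraints

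$$A(i,j,z)=A(i,\psi(j),z),\qquad B(i,j,z)=B(\psi(i),j,z), \tag{3}$$

wherever they are defined. For each equation $x_{i,\alpha}+y_{j,\beta}=r$ and each $z$, include

$$A(i,j,z)+A(i,j,z\oplus e_\alpha)+B(i,j,z)+B(i,j,z\oplus e_\beta)=r\pmod 2, \tag{4}$$

where $e_\alpha$ is a unit vector.

Every variable occurs in at most two constraints (4). Replacing $A(i,\cdot,z)$ or $B(\cdot,j,z)$ by its majority value therefore never decreases the number of satisfied constraints. Hence some optimal solution has the form $A(i,z)$, $B(j,z)$.

For fixed $z$, the differences $A(i,z)+A(i,z\oplus e_\alpha)$ and $B(j,z)+B(j,z\oplus e_\beta)$ form an assignment to the original variables. So at most $2^bM^*$ constraints (4) hold. Equality is attained by $A(i,z)=\sum_\alpha x_{i,\alpha}z_\alpha$ and $B(j,z)=\sum_\beta y_{j,\beta}z_\beta$, for an optimal assignment $(x,y)$. The optimum of the system is thus a known number plus $2^bM^*$, and its gap is $\Omega(\nu)$.

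Split the constraints (4) into eight families according to $(r,z_\alpha,z_\beta)$. Within each family, every variable index is a strictly increasing function of $u=(i,j,z)$. The same holds for each map and each copy in (3).

Write each predicate as the sum of the conjunctions describing its satisfying assignments. The objective becomes a sum of a constant number of families of conjunctions. Each family is indexed by a subset of $\mathcal I$, has fixed signs, and has strictly increasing index maps.

*The digraph.* The variables $A$ and $B$ form two layers. For each conjunction, add a node $c$ with a pendant outgoing arc, which contributes $c$ to a best dicut. Then add the following.

- For a positive literal $x$, add a directed path of four arcs from $x$ to $c$. Its best contribution is $2-c(1-x)$.
- For a negative literal, add a directed path of three arcs from $x$ to $c$, and a pendant arc entering $x$. Their best contribution is $1+x(1-c)+(1-x)=2-cx$.

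If there are $q$ literals, of which $q'$ are false, the total is $2q+c(1-q')$. Its maximum over $c$ is $2q$ plus the truth value of the conjunction.

Corresponding new nodes of one family form a new layer, indexed by $u$. All arcs between two layers then follow one increasing partial map. The pattern is acyclic, and its undirected cycles have length at least six. We have obtained a layered digraph of constant width, whose maximum dicut has a gap $\Omega(\nu)$.

The construction takes time $2^{O(\sqrt M)}$. A polynomial-time estimate with a small enough $\gamma$ would decide the formula in time $2^{o(n)}$. ■

As in the reduction for general bundles in [17], we now let two cheap trips cap the toll of their union. The layered structure makes this compatible with monotonicity on a line.

**Theorem 2.** *Under ETH, there is an $\varepsilon_0>0$ such that the Constrained Complete Toll NPP has no polynomial-time $(1+\varepsilon_0)$-approximation. This holds even when each commodity has one profitable trip, and all costs and demands are bounded by a constant.*

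**Proof.** Place the nodes of a layered digraph on the highway in lexicographic order. A trip from layer $X$ to layer $Y$ has *span* $Y-X$. This is the number of its *boundary segments*, that is, segments joining consecutive layers. Let $C=(3w+5)!$, and create the following commodities.

- For each arc $a$ of span $s$: the trip $a$, with value $v_a=3s+2$ and demand $C/v_a$.
- For each directed two-arc path $\pi$ of total span $s$: the trip joining its ends, with value $v_\pi=3s+5$ and demand $C$.

Let $f^*$ be the maximum size of a dicut. We claim that

$$\mathrm{OPT}=C\Big(f^*+\sum_\pi v_\pi\Big). \tag{5}$$

Let $t$ satisfy (1), and let $F=\{a:t_a\le v_a\}$. The arc commodities yield at most $C|F|$. If both arcs of $\pi$ are in $F$, the Triangle inequality gives $t_\pi\le v_\pi-1$, a loss of at least $C$ with respect to $Cv_\pi$. Deleting one arc from each such path leaves a dicut. This proves the upper bound in (5).

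Conversely, let $F$ be a dicut. Offer every trip of span $s$ as a *ticket* of price $3s+5$, and every arc of $F$ as a ticket of price $3s+2$. Define $t_a$ as the least total price of tickets covering $a$. These tolls satisfy (1).

The spans of tickets covering a trip of span $s$ sum to at least $s$. Hence each arc of $F$ has toll exactly equal to its value. Moreover, a cover cheaper than $3s+5$ consists of one or two arcs of $F$, whose boundary segments partition those of the trip.

Suppose that such a cover exists for $\pi:(X,u)\to(Y,u')\to(Z,u'')$. By uniqueness of short paths in the pattern, it consists of arcs $(X,u_1)\to(Y,\phi(u_1))$ and $(Y,u_2)\to(Z,\phi'(u_2))$, with $\phi(u)=u'$ and $\phi'(u')=u''$. Covering requires

$$u_1\le u,\qquad u_2\le\phi(u_1),\qquad\phi'(u_2)\ge u''.$$

As both maps are strictly increasing, $u'\le u_2\le\phi(u_1)\le u'$. The two arcs are then consecutive, which is impossible in a dicut. Thus $t_\pi=v_\pi$ for all $\pi$, and (5) follows.

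Since $w$ is constant, $\mathrm{OPT}=O(\nu)$. A sufficiently good multiplicative approximation would therefore contradict Proposition 2. ■

## 4. ANCHORED BASIC NPP

### 4.1. An Approximation Scheme

We use a random dissection, following Arora [1] and Grandoni and Rothvoss [18]. We also discount all tolls slightly to absorb rounding errors, an idea attributed to Nisan (see Chawla et al. [10]).

Route choice creates a new difficulty: the scale of a commodity's payment, and the trip it takes, depend on the solution. We therefore do not assign a commodity to one level of the dissection. Instead, each level certifies a separate slice of its payment.

Let $\varepsilon\le1/16$ be a negative power of two, and let $N=\varepsilon^{-4}$. Multiply all values by $mN$. A toll of $N$ on every segment then makes each commodity pay at least $N$, so

$$\mathrm{OPT}\ge NH. \tag{6}$$

Capping segment tolls at $v_{\max}+1$ changes no payment. Let $L$ be the least integer with $2^{L-1}\ge m(v_{\max}+1)$. We consider potentials with values in $[0,N2^L)$.

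For $0\le\ell\le L$, a *window* of level $\ell$ is an interval $[w,w+N2^\ell)\subseteq[0,N2^L)$, where $w$ is a multiple of $N2^\ell$. Its *view* under $T$ is the sequence $\mathbf n=(n_0,\dots,n_N)$ given by

$$n_s=|\{i:T_i<w+s2^\ell\}|.$$

Node $i$ is *inside* the window if $n_0<i\le n_N$. The level and the view determine bounds $T_i^-\le T_i-w\le T_i^+$, namely

$$(T_i^-,T_i^+)=\begin{cases}(-\infty,\,0)&i\le n_0,\\ ((s-1)2^\ell,\,s2^\ell)&n_{s-1}<i\le n_s,\\ (N2^\ell,\,+\infty)&i>n_N.\end{cases}$$

Suppose that $z^k$ is inside. For a profitable trip $a=(i,j)$ of $k$, let $t_a^-=T_j^--T_i^+$ and $t_a^+=T_j^+-T_i^-$. Both bounds are zero for the toll free path. Call an option $b$ *plausible* if

$$v_b^k-t_b^-\ \ge\ \max_a\,(v_a^k-t_a^+),$$

where $a$ ranges over the options of $k$. Let $e^k(\ell,\mathbf n)$ be the least $t_b^-$ among plausible options. The option actually chosen is plausible, so $e^k(\ell,\mathbf n)\le p^k(T)$.

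Put $\sigma_\ell=\varepsilon^{-2}2^\ell$ and $\varphi_\ell(x)=\min\{(x-\sigma_\ell)^+,\sigma_\ell\}$. This is the length of $[0,x]\cap[\sigma_\ell,\sigma_{\ell+1}]$. Define the *credit*

$$g^k(\ell,\mathbf n)=\begin{cases}\varphi_\ell(e^k(\ell,\mathbf n))&\text{if }z^k\text{ is inside},\\0&\text{otherwise.}\end{cases}$$

Let $G^k(T)$ be the sum of these credits over all windows. The anchor is inside exactly one window of each level, so

$$G^k(T)\le\sum_\ell\varphi_\ell(p^k(T))\le p^k(T). \tag{7}$$

**Proposition 3.** *Let $T^*$ be a potential with $T_1^*=0$ and segment tolls at most $v_{\max}+1$. Let $T=(1-\varepsilon)T^*+\theta$, with $\theta$ uniform in $[0,N2^{L-1})$. For every anchored commodity $k$,*

$$\mathbb E\,G^k(T)\ge(1-10\varepsilon)\,p^k(T^*)-\varepsilon^{-3}.$$

**Proof.** We omit the index $k$. Let $t^*$ be the tolls of $T^*$, let $a$ be the option chosen under them, and let $P=t_a^*$. We may assume that $P\ge\varepsilon^{-3}$.

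Let $\ell_0$ be the largest level with $\sigma_{\ell_0}\le\varepsilon P$. Then $\ell_0\le L-1$, and windows of this level have length greater than $P/(2\varepsilon)$. With probability at least $1-4\varepsilon$, one of them contains $[T_z-P,T_z+P]$. Assume that this happens.

Take $\ell\ge\ell_0$ with $\sigma_\ell\le P$, and put $r=2^\ell\le\varepsilon^2P$. Consider the window of level $\ell$ containing $T_z$. Since $a$ contains the anchor, both its ends are inside, and $t_a^+\le(1-\varepsilon)P+2r$. We claim that every plausible option $b$ satisfies $t_b^-\ge(1-5\varepsilon)P$.

If $b$ has an end outside the window, it runs from the anchor past one end of the window. Hence $t_b^-\ge P-r$, which suffices.

Otherwise, $t_b^-\ge(1-\varepsilon)t_b^*-2r$, and plausibility gives

$$v_b-(1-\varepsilon)t_b^*+2r\ \ge\ v_a-(1-\varepsilon)P-2r.$$

Adding $v_a-P\ge v_b-t_b^*$ yields $t_b^*\ge P-4r/\varepsilon$. It follows that

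$$t_b^-\ge(1-\varepsilon)P-4r/\varepsilon\ge(1-5\varepsilon)P,$$

as claimed.

The credit at every level $\ell\ge\ell_0$ is therefore at least $\varphi_\ell((1-5\varepsilon)P)$. For $\sigma_\ell>P$, this quantity is zero and the bound is trivial. As $\sigma_{L+1}\ge P$, the credits sum to at least $(1-5\varepsilon)P-\sigma_{\ell_0}\ge(1-6\varepsilon)P$. Credits are always nonnegative, and $(1-4\varepsilon)(1-6\varepsilon)\ge1-10\varepsilon$. ■

**Theorem 3.** *If all commodities are anchored, then for every $\varepsilon\in(0,1)$ one can compute additive tolls with revenue at least $(1-\varepsilon)\mathrm{OPT}$ for the Basic NPP. The algorithm is deterministic, and its running time is $m^{O(\varepsilon^{-4})}$ times a polynomial in the input size.*

**Proof.** By (6) and Proposition 3,

$$\max_T\sum_k\eta^kG^k(T)\ge(1-11\varepsilon)\mathrm{OPT}. \tag{8}$$

By (7), it suffices to compute this maximum and then rescale $\varepsilon$.

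From now on, a view is any nondecreasing sequence in $\{0,\dots,m\}^{N+1}$. A pair $(\mathbf n',\mathbf n'')$ *refines* $\mathbf n$ if

$$n'_{2s}=n_s\quad\text{and}\quad n''_{2s}=n_{N/2+s}\qquad(0\le s\le N/2).$$

A *view tree* assigns a view to each window, so that the top view has $n_0=0$ and $n_N=m$, and the views of the two halves of a window refine its own view.

Every potential defines a view tree. Conversely, a view tree prescribes a single nondecreasing count $n(x)$ at the integers $0\le x\le N2^L$, and it is realized by $T_i=\max\{x:n(x)<i\}$.

Credits depend only on levels and views. The maximum in (8) is thus computed by the recursion

$$F(\ell,\mathbf n)=\sum_k\eta^kg^k(\ell,\mathbf n)+\max_{(\mathbf n',\mathbf n'')\text{ refines }\mathbf n}\big(F(\ell-1,\mathbf n')+F(\ell-1,\mathbf n'')\big),$$

where the second term is absent for $\ell=0$. There are $(L+1)m^{O(N)}$ states and transitions. To recover $T$, we expand only the windows that contain a node, of which there are at most $m$ per level. ■

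### 4.2. A Multicommodity Extended Formulation

Let $\mathcal R$ be the set of vectors $p\in\mathbb R_+^{\mathcal K}$ that are dominated by a convex combination of payment vectors $(p^k(t))_k$ with $t$ additive. This set does not depend on the demands, and $\mathrm{OPT}=\sup_{p\in\mathcal R}\eta\cdot p$. We convert the recursion into a linear program in the manner of Martin et al. [24].

**Corollary 1.** *If all commodities are anchored, then for every $\varepsilon\in(0,1)$ there is a polytope $\mathcal Q$ with*

$$(1-\varepsilon)\mathcal R\subseteq\mathcal Q\subseteq\mathcal R$$

*that has an explicit extended formulation with $m^{O(\varepsilon^{-4})}\log(2v_{\max})+O(|\mathcal K|)$ variables and constraints.*

**Proof.** We keep the notation and scaling of Section 4.1. Use nonnegative variables $y(\ell,\mathbf n)$ for states and $y(\ell,\mathbf n,\mathbf n',\mathbf n'')$ for refinements. At level $L$, only views with $n_0=0$ and $n_N=m$ are allowed. Let $\mathcal Q$ be the projection onto $p$ of the system

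$$\begin{aligned}
&\textstyle\sum_{\mathbf n}y(L,\mathbf n)=1,\\
&\textstyle\sum_{\mathbf n',\mathbf n''}y(\ell,\mathbf n,\mathbf n',\mathbf n'')=y(\ell,\mathbf n)&&\forall\ell\ge1,\ \forall\mathbf n,\\
&\textstyle\sum_{\mathbf n,\mathbf n',\mathbf n''}\big(\mathbf 1[\mathbf n'=\mathbf q]+\mathbf 1[\mathbf n''=\mathbf q]\big)\,y(\ell,\mathbf n,\mathbf n',\mathbf n'')=y(\ell-1,\mathbf q)&&\forall\ell\ge1,\ \forall\mathbf q,\\
&\textstyle0\le p^k\le\sum_{\ell,\mathbf n}g^k(\ell,\mathbf n)\,y(\ell,\mathbf n)&&\forall k.
\end{aligned}$$

The numbers of occurrences of states and refinements in any view tree give a feasible $y$. Conversely, given a feasible $y$, draw the top view according to $y(L,\cdot)$. Refine each state with probabilities $y(\ell,\mathbf n,\mathbf n',\mathbf n'')/y(\ell,\mathbf n)$. By induction from the top, $y(\ell,\mathbf n)$ is the expected number of occurrences of that state.

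Hence $\mathcal Q$ consists of the nonnegative vectors dominated by convex combinations of the vectors $(G^k(T))_k$. By (7), $\mathcal Q\subseteq\mathcal R$.

Inequality (8) holds for all real $\eta\ge0$. Since $\mathcal Q$ is compact, convex and downward closed in $\mathbb R_+^{\mathcal K}$, any nonnegative point outside it is separated from it by some $\eta\ge0$. Thus $(1-11\varepsilon)\mathcal R\subseteq\mathcal Q$, and it remains to rescale $\varepsilon$. ■

## 5. ANCHORED CONSTRAINED COMPLETE TOLL NPP

Additive tolls cannot serve as an approximation here, since they may lose an unbounded factor with respect to tolls satisfying (1) [17]. We use nested fare zones instead. The analysis combines random hierarchical partitions, as in Bartal [5], with the log-uniform price scaling of Chawla et al. [12].

**Proposition 4.** *Let $t$ satisfy (1), and let $D>0$. There is a random set $R$ of segments such that every trip avoiding $R$ has toll at most $D$, and each trip $a$ contains a segment of $R$ with probability at most $6t_a/D$.*

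**Proof.** Let $\Delta=D/3$ and $s_0=1$. As long as possible, let $s_{r+1}$ be the first node $j$ with $t_{s_r,j}\ge\Delta$. The nodes $s_r$ divide the highway into *complete stretches* $[s_r,s_{r+1}]$, followed by at most one incomplete stretch.

Draw $\xi$ uniformly in $(0,\Delta)$. Put in $R$ all segments of toll at least $\Delta$. From the stretch starting at $s_r$, also put in $R$ the segment $(j-1,j)$ with $t_{s_r,j-1}<\xi\le t_{s_r,j}$, if there is one. Every complete stretch then meets $R$.

A trip avoiding $R$ contains no complete stretch, so it lies in at most two consecutive stretches. It splits into at most three parts: one within some $[s_r,s_{r+1}-1]$, the segment $(s_{r+1}-1,s_{r+1})$, and one within the next stretch that does not reach the end of a complete stretch. Each part has toll less than $\Delta$. A trip lying entirely in the incomplete stretch also has toll less than $\Delta$. This proves the first assertion.

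The second is trivial if $t_a\ge\Delta$. Otherwise, $a$ contains neither a complete stretch nor a segment of toll at least $\Delta$. Its segments lie in at most two stretches. Its part $(i,j)$ in the stretch starting at $s_r$ meets $R$ with probability at most

$$(t_{s_r,j}-t_{s_r,i})/\Delta\le t_{ij}/\Delta\le t_a/\Delta.$$

The total is at most $2t_a/\Delta=6t_a/D$. ■

**Theorem 4.** *If all commodities are anchored, one can compute in deterministic polynomial time tolls satisfying (1) with revenue at least $\mathrm{OPT}/11$ for the Constrained Complete Toll NPP.*

**Proof.** Values are not rescaled in this section. A toll of 1 on every trip shows that $\mathrm{OPT}\ge H$. Put $D_\ell=10^{\ell-2}$, and let $L$ be the least integer with $D_L\ge v_{\max}$.

*Zone tolls.* A *hierarchy* $\Pi=(\Pi_0,\dots,\Pi_L)$ is a sequence of partitions of the nodes into intervals, called *zones*. Each partition refines the next, and $\Pi_L$ has a single zone. Given $\lambda>0$, charge a trip $\lambda D_\ell$, where $\ell$ is the least level at which it lies in one zone. These tolls are monotone, and $t_{il}=\max\{t_{ij},t_{jl}\}$ for $i<j<l$. They therefore satisfy (1).

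For commodity $k$, let $V_\ell$ be the largest value of a profitable trip within the zone of $\Pi_\ell$ containing $z^k$, or zero if there is none. Put $\delta_\ell=V_\ell-V_{\ell-1}\ge0$, and define the credit

$$G^k(\Pi,\lambda)=0.9\sum_{\ell=1}^L\lambda D_\ell\,\mathbf 1[\delta_\ell\ge\lambda D_\ell].$$

Suppose that $\delta_\ell\ge\lambda D_\ell$. A trip attaining $V_\ell$ then has toll $\lambda D_\ell$ and utility at least $V_{\ell-1}$. Every cheaper option is either the toll free path or lies in the anchor's zone of level $\ell-1$, so its utility is at most $V_{\ell-1}$. Hence $k$ pays at least $\lambda D_\ell$. Since $0.9\sum_{j\le\ell}D_j\le D_\ell$, the credit never exceeds the payment.

*The algorithm.* The term of level $\ell$ in $G^k$ depends only on the zone $Z\in\Pi_\ell$ and the subzone $Z'\in\Pi_{\ell-1}$ that contain the anchor. Let $\Psi_\ell(Z,Z')$ be the demand-weighted sum of these terms over the commodities anchored in $Z'$. For fixed $\lambda$, the largest total credit is $F(L,[m])$, where $F(0,\cdot)=0$ and

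$$F(\ell,Z)=\max_{\mathcal Z}\sum_{Z'\in\mathcal Z}\big(\Psi_\ell(Z,Z')+F(\ell-1,Z')\big).$$

Here $\mathcal Z$ ranges over the partitions of $Z$ into intervals. Each maximization is a longest path problem in an acyclic graph. We solve the recursion for all $\lambda=1.05^i\lambda_0\le1$ with $i=0,1,\dots$, where $\lambda_0=1/4000$, and keep the best solution.

*Analysis.* Let $t^*$ satisfy (1). For each $\ell<L$, draw $R_\ell$ from Proposition 4 with $D=D_\ell$. Obtain $\Pi_\ell$ by deleting the segments in $R_\ell\cup\dots\cup R_{L-1}$.

Fix a commodity that pays $P>0$ under $t^*$, taking trip $a$ with utility $u\ge0$. For $\ell<L$, every trip within a zone of $\Pi_\ell$ has $t^*$-toll at most $D_\ell$, so $V_\ell\le u+D_\ell$. The same bound holds for $\ell=L$ because $D_L\ge v_{\max}$.

Let $\ell^*$ be the least level at which $a$ lies in one zone. Then $V_{\ell^*}\ge u+P$, and

$$\sum_{\ell=1}^{\ell^*}\min\{\delta_\ell,D_\ell\}\ \ge\ \sum_{\ell=1}^{\ell^*}\big[(V_\ell-u)^+-(V_{\ell-1}-u)^+\big]\ \ge\ P-D_0.$$

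With $X=\lambda_0\sum_{\ell=1}^{\ell^*}D_\ell$, we obtain

$$\int_{\lambda_0}^1G^k(\Pi,\lambda)\frac{d\lambda}{\lambda}=0.9\sum_{\ell=1}^L\big(\min\{\delta_\ell,D_\ell\}-\lambda_0D_\ell\big)^+\ \ge\ 0.9\,\big(P-D_0-\min\{X,P\}\big). \tag{9}$$

For $\ell\ge1$, Proposition 4 gives

$$\Pr[\ell^*\ge\ell]\le\sum_{j\ge\ell-1}\frac{6P}{D_j}=\frac{200P}{3D_\ell}.$$

For $x>0$, the event $X\ge xP$ requires $\ell^*\ge1$ and $D_{\ell^*}\ge0.9\,xP/\lambda_0$. Its probability is therefore at most $1/(54x)$. Consequently,

$$\mathbb E\min\{X,P\}\le P\int_0^1\min\Big\{1,\frac1{54x}\Big\}dx=\frac{1+\ln54}{54}\,P<0.093\,P.$$

The expectation of the integral in (9) is thus at least $0.9(0.907P-0.01)$. This bound is trivially true when $P=0$.

Sum over commodities. Some pair $(\Pi,\lambda)$ with $\lambda\in[\lambda_0,1]$ has total credit at least

$$\frac{0.9}{\ln4000}\Big(0.907\sum_k\eta^kp^k(t^*)-0.01H\Big).$$

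Rounding $\lambda$ down to the grid keeps every indicator that equals one, and loses a factor of at most 1.05. Taking the supremum over $t^*$ and using $H\le\mathrm{OPT}$, the algorithm earns at least

$$\frac{0.9\cdot0.897}{1.05\,\ln4000}\,\mathrm{OPT}>\frac{\mathrm{OPT}}{11}.\qquad■$$

## 6. CONCLUSION

On a one-way highway, route choice is compatible with good approximations as long as no commodity has two disjoint profitable trips. Under this condition, additive tolls can be optimized to any fixed accuracy, either by dynamic programming or by a compact linear program. Nested zone fares recover a constant fraction of the best revenue allowed by the Triangle and Monotonicity inequalities. Under ETH, those inequalities exclude a PTAS even when there is no route choice at all. With two disjoint profitable trips, no constant factor is possible for either toll structure unless P = NP.

The best ratio for the anchored Constrained variant, which lies between $1+\varepsilon_0$ and 11 under ETH, remains to be determined. The exponent in Theorem 3 is too large for computation, so smaller formulations based on the same slicing of payments would also be of interest.
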